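# THRESHOLDING, LINEAR PROGRAMMING NOISE TESTS, AND THEIR LIMITS IN MINIMAX DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many restoration algorithms are *gated*: they act linearly as long as the data lie in twice a symmetric convex set that contains the noise with high probability. We prove that if this set is described by a linear program with $P$ inequalities, the maximum risk of the algorithm is matched, within a factor $O(\log^2(P+N))$, by a thresholding of $P+N$ coefficients followed by a convex reconstruction. This holds in Gaussian noise, for any operator on signals of size $N$ and any symmetric convex signal set that is compact or polyhedral. We then construct convolution filters and noise levels for which gated estimators are far from minimax over bounded variation signals. For a first filter they lose a factor $N^{1/6-\epsilon}$ unless $P>N^{\beta\log N}$. For a second one, a semidefinite program of polynomial size improves by any prescribed power of $\log N$ on all those with $P\le\exp(N^{\beta/\log\log N})$. The constant $\beta>0$ depends on $\epsilon$ or on the prescribed power. No complexity assumption is used.

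## 1. INTRODUCTION

A signal $f\in\mathbb R^N$ is observed through a known linear operator $U$, in a Gaussian white noise $W$ of known variance $\sigma^2$:
$$Y=Uf+W. \tag{1}$$
We only know that $f$ belongs to a set $\Theta$. An estimator $D$ is evaluated by its maximum risk, which is compared with the minimax risk:
$$r(D,\Theta)=\sup_{f\in\Theta}\mathsf E\|DY-f\|^2,\qquad r_n(\Theta)=\inf_D r(D,\Theta).$$

Donoho and Johnstone [DJ94] showed that thresholding is nearly minimax for denoising in a basis adapted to $\Theta$. Kalifa and Mallat [KM99, KM03] extended this to (1), provided that the basis also nearly diagonalizes the covariance of $U^{-1}W$. They built such a basis for bounded variation signals and filters having a zero at the highest frequency.

When no such basis is available, one turns to redundant dictionaries and convex programs. Examples are total variation penalties, the Dantzig selector [CT07], multiscale constraints [AM19], and the polyhedral estimates of Juditsky and Nemirovski [JN20, JN26]. Their near optimality is known under conditions on $U$, or for sets $\Theta$ such as intersections of ellipsoids. Two questions remain. Can these programs do more than a thresholding in a well chosen dictionary? Can a dictionary of reasonable size reach the minimax risk for every filter?

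Section 2 answers the first question for gated estimators. Up to logarithms they cannot do more, whatever $U$ and $\Theta$, and the dictionary is obtained from the program by an explicit formula. Section 3 answers the second question negatively for bounded variation signals. It computes the exponents of the minimax and thresholding risks for one family of filters, and extends the lower bound to polyhedral penalties that constrain the total variation, with any tuning. For another family, it shows that a semidefinite program beats all gated estimators up to a nearly exponential size.

## 2. ESTIMATION WITHOUT DIAGONALIZATION

In this section $U$ is any $N\times N$ matrix, with $N\ge2$. The set $\Theta$ is convex and symmetric. It is also compact or polyhedral, so that the minima below are reached. The letter $c$ denotes absolute positive constants, which may change from line to line.

### 2.1. Thresholding in a Dictionary

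A dictionary is a family $\mathcal D=\{h_m\}_{1\le m\le P}$ of unit vectors. We write
$$\|y\|_{\mathcal D}=\max_m|\langle y,h_m\rangle|,\qquad \omega_{\mathcal D}(T)=\sup\{\|f\| : f\in\Theta,\ \|Uf\|_{\mathcal D}\le T\}.$$
Convexity gives $\omega_{\mathcal D}(aT)\le a\,\omega_{\mathcal D}(T)$ for $a\ge1$.

Let $\rho_T(x)=x\,\mathbf 1_{|x|>T}$ with $T=2\sigma\sqrt{2\log(8P)}$. The *thresholding estimator* is the signal of $\Theta$ that best reproduces the thresholded coefficients:
$$\tilde F=\arg\min_{g\in\Theta}\ \max_m\big|\rho_T(\langle Y,h_m\rangle)-\langle Ug,h_m\rangle\big|, \tag{2}$$
where we select the minimizer of smallest norm. This is a variant of the polyhedral estimate of [JN20]. The reconstruction is a convex program, which sees the data only through the coefficients above $T$.

For $g=f$, the maximum in (2) is at most $T+\|W\|_{\mathcal D}$. The signal $(\tilde F-f)/2\in\Theta$ thus satisfies $\|U(\tilde F-f)/2\|_{\mathcal D}\le T+\|W\|_{\mathcal D}$. Since $\mathsf E\|W\|_{\mathcal D}^2\le cT^2$,
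$$\sup_{f\in\Theta}\mathsf E\|\tilde F-f\|^2\le c\,\omega_{\mathcal D}(T)^2. \tag{3}$$
We denote by $r_t(\Theta,P)$ the infimum of the left side over all dictionaries of at most $P$ vectors.

Suppose that $U$ is invertible and that $h_m$ is proportional to $(U^{-1})^*g_m$, for an orthonormal basis $\{g_m\}$. Then $\omega_{\mathcal D}(\sigma)^2$ is at most twice the oracle risk $r_{\inf}(\Theta)$ of [KM99], and (3) gives their upper bound up to a constant.

### 2.2. Gated Estimators

A convex set has *size* $P$ if it is a linear image of a polyhedron defined by at most $P$ inequalities and any number of equations. It may have exponentially many facets, as the $\ell^1$ ball does. A *gate* is a symmetric convex set $\mathcal Z$ with
$$\mathsf P\{W\in\mathcal Z\}\ge 3/4 .$$
An estimator is *gated with size $P$* if it coincides with a linear operator on $2\mathcal Z$, for some gate $\mathcal Z$ of size $P$. Outside $2\mathcal Z$ it is arbitrary, and may use any amount of computation. This class includes the following estimators.

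- Linear estimators are gated, with $\mathcal Z=\mathbb R^N$.
- The estimator (2) is gated with size $2P$, because it vanishes when $\|Y\|_{\mathcal D}\le T$. So is any iterative or greedy algorithm that returns zero in this case.
- Consider the minimizer of $\frac12\|Y-Ug\|^2+\lambda J(g)$, where $U$ is invertible and $J$ is a seminorm whose unit ball has size $P$. When $\lambda$ exceeds a critical value $\lambda_0(Y)$, it is the least squares fit in the kernel of $J$. By duality, $\lambda_0$ is a seminorm whose unit ball has size $O(P)$. The estimator is therefore gated under the usual rule that $\lambda$ be at least twice the $3/4$ quantile of $\lambda_0(W)$.

Euclidean balls have accurate approximations of nearly linear size [BN01]. Block penalties and the isotropic total variation are thus covered as well, with a slightly larger $\lambda$.

### 2.3. The Dictionary of a Gate

We use the factorization of Yannakakis [Yan91]. Let $\mathcal Z$ have size $P$. For $w\in\mathcal Z$, let $s_1(w),\dots,s_P(w)\ge0$ be the slacks of the inequalities at a preimage of $w$, and set $s_0=1$. By Farkas' lemma, any affine function $\ell$ that is non-negative on $\mathcal Z$ satisfies
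$$\ell(w)=\sum_{i=0}^P\lambda_i(\ell)\,s_i(w)\quad\text{on }\mathcal Z,\qquad\text{with }\lambda_i(\ell)\ge0. \tag{4}$$
Choosing preimages and multipliers of smallest norm makes the $s_i$ and $\lambda_i$ measurable.

The dictionary is obtained by correlating each factor with the noise.

**Lemma 1** *Let $G$ be a standard Gaussian vector and $b_0,\dots,b_P$ be non-negative measurable functions. Let $\mathcal D$ consist of the non-zero vectors $m_i=\mathsf E\{b_i(G)\,G\}$, normalized, for which $b_i(G)\in L^2$. If $M=\sum_i a_ib_i(G)\in L^2$ with $a_i\ge0$, then for all $y$ and all $L\ge0$*
$$|\mathsf E\{M\langle G,y\rangle\}|\le\Big(L\,\mathsf EM+(P+1)\,e^{-L^2/4}\,\|M\|_{L^2}\Big)\|y\|_{\mathcal D}. \tag{5}$$

*Proof.* Suppose that $a_i>0$. Then $b_i(G)\in L^2$ because $a_ib_i(G)\le M$. If $m_i\neq0$, the variable $\xi=\langle G,m_i\rangle/\|m_i\|$ is standard normal, so $\mathsf E(\xi-L)_+^2\le e^{-L^2/2}$. Hence
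$$a_i\|m_i\|=\mathsf E\{a_ib_i\,\xi\}\le L\,a_i\mathsf Eb_i+\mathsf E\{M(\xi-L)_+\}\le L\,a_i\mathsf Eb_i+e^{-L^2/4}\|M\|_{L^2}.$$
The left side of (5) is at most $\sum_ia_i\|m_i\|\,\|y\|_{\mathcal D}$. Summing over $i$ proves (5). ∎

**Theorem 1** *There is an absolute constant $c_1\ge2$ such that any gate $\mathcal Z$ of size $P\ge1$ has a dictionary $\mathcal D$ of at most $P$ vectors with*
$$\{y:\|y\|_{\mathcal D}\le\sigma_P\}\subset\mathcal Z,\qquad \sigma_P=\frac{\sigma}{c_1\sqrt{\log(2P)}}. \tag{6}$$

*Proof.* We may suppose that $\sigma=1$ and $\mathcal Z\ne\mathbb R^N$. The gauge of $\mathcal Z$ is $\nu(y)=\max_{z\in\mathcal Z^\circ}\langle z,y\rangle$, where $\mathcal Z^\circ$ is the polar set. It is a finite seminorm, and $\nu(W)>0$ almost surely. Since $\mathsf P\{\nu(W)\le1\}\ge3/4$, the equivalence of quantiles and moments of Gaussian seminorms [LT91] gives $\mathsf E\,\nu(W)^2\le c$.

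Let $b_i(w)=\nu(w)\,s_i(w/\nu(w))$. The function $b_0=\nu$ is even, so $m_0=0$ and the dictionary of Lemma 1 has at most $P$ vectors. For $z\in\mathcal Z^\circ$, we apply (4) to $\ell(w)=1-\langle z,w\rangle$ and get
$$M=\nu(W)-\langle z,W\rangle=\sum_i\lambda_i(\ell)\,b_i(W).$$
Here $0\le M\le2\nu(W)$ and $\mathsf E\{M\langle W,y\rangle\}=-\langle z,y\rangle$. With $L=2\sqrt{\log(2P)}$, inequality (5) gives
$$|\langle z,y\rangle|\le c\sqrt{\log(2P)}\,\|y\|_{\mathcal D}.$$
The dictionary does not depend on $z$, so maximizing over $z$ proves (6). ∎

The closest earlier argument is due to Fawzi [Faw18]. He combines (4) with hypercontractivity to bound the size of polytopes that approximate the positive semidefinite cone in Gaussian width. The bound on $\|m_i\|$ is a form of the classical Gaussian level-one inequality. Talagrand's majorizing measure theorem [Tal87] controls any Gaussian seminorm by a sequence of linear forms, but with no polynomial bound on their number. Theorem 1 needs one form per inequality of the program.

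**Theorem 2** *Let $\mathcal Z$ be a gate of size $P\ge1$. Suppose that an estimator $D$ satisfies one of the following conditions.*

*(a) $D$ is linear on $2\mathcal Z$, and $r(D,\Theta)\le r$.*

*(b) $\|D(Uf+w)-f\|^2\le r$ for all $f\in\Theta$ and all $w\in\mathcal Z$.*

*Then there is a dictionary $\mathcal D$ of at most $P+N$ vectors such that*
$$\omega_{\mathcal D}(\sigma_P)^2\le c\,r, \tag{7}$$
*and consequently*
$$r_t(\Theta,P+N)\le c\,r\,\log^2(P+N). \tag{8}$$

*Proof.* Take the dictionary of Theorem 1. In case (a), let $A$ be the matrix of $D$ on $2\mathcal Z$ and add its non-zero rows, normalized. Let $f\in\Theta$ satisfy $\|Uf\|_{\mathcal D}\le\sigma_P$, so that $Uf\in\mathcal Z$.

In case (b), both $f$ and $-f$ produce the data $0$ with a noise in $\mathcal Z$. Both are therefore within $\sqrt r$ of $D0$, and $\|f\|^2\le r$.

In case (a), $Y\in2\mathcal Z$ whenever $W\in\mathcal Z$. The symmetry of $\mathcal Z$ cancels the cross term in the risk, which leaves
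$$r\ge\tfrac34\|AUf-f\|^2+\mathsf E\{\|AW\|^2\mathbf 1_{W\in\mathcal Z}\}.$$
The integral of a squared standard normal variable over an event of probability at least $3/4$ exceeds $1/10$. Applied to each row of $A$, this bounds the last term below by $\sigma^2\|A\|_{HS}^2/10$. The normalized rows belong to $\mathcal D$, so $\|AUf\|\le\sigma\|A\|_{HS}$. It follows that $\|f\|^2\le cr$.

This proves (7). Inequality (8) follows from (3) and $\omega_{\mathcal D}(T)\le(T/\sigma_P)\,\omega_{\mathcal D}(\sigma_P)$. ∎

Since (2) is itself gated, thresholding estimators and gated estimators of polynomial size have the same optimal risk, up to a factor $O(\log^2N)$. Condition (b) puts no restriction on the algorithm. It covers any error bound that is proved deterministically once the noise is known to lie in a gate.

## 3. DECONVOLUTION

We now consider circular convolutions $Uf=f\circledast u$, and periodic signals in
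$$\Theta_V=\Big\{f:\ \|f\|_V=\sum_{t=0}^{N-1}|f[t]-f[t-1]|\le C\Big\}.$$
Let $\Omega\subset[N/4,3N/4]$ be a set of high frequencies, invariant under $k\mapsto N-k$. We use the real invertible filter whose transfer function is
$$\hat u[k]=1/N\ \text{ if }k\in\Omega,\qquad \hat u[k]=1\ \text{ otherwise}. \tag{9}$$
Let $E$ be the space of real signals with spectrum in $\Omega$, and $\Pi$ the orthogonal projector on $E$. After inversion, the noise level in $E$ is $\tau=N\sigma$. We write $\mathbf e(\xi)=e^{2\pi i\xi}$.

There is an absolute constant $c_0$ such that, for all $g\in E$ and $f\in\mathbb R^N$,
$$\|g\|_1\le c_0\|g\|_V,\qquad|\langle g,f\rangle|\le c_0\|g\|_\infty\|f\|_V. \tag{10}$$
Indeed, let $\varphi$ be smooth, even and 1-periodic, equal to 0 near 0 and to 1 on $[1/4,3/4]$. The function $\varphi(\xi)/(1-\mathbf e(-\xi))$ has summable Fourier coefficients. The convolution $H$ with transfer function $\varphi(k/N)$ thus satisfies $\|Hf\|_1\le c_0\|f\|_V$. It is symmetric and is the identity on $E$, which gives (10).

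Suppose that $f\in\Theta_V$ and $\|(I-\Pi)Uf\|\le s\sigma\sqrt N$. Since $\|\cdot\|_V\le2\sqrt N\|\cdot\|$, the projection $g=\Pi f$ satisfies
$$\|f-g\|\le s\tau,\qquad\|g\|_1\le c_0(C+2s\tau). \tag{11}$$

### 3.1. Rudin–Shapiro Filters

Let $N$ be even, $p$ be an odd prime, and $n$ be the largest integer with $p^{2n}\le N/2$. Each integer $|k|<p^{2n}/2$ has a unique expansion $k=\sum_{i=0}^{2n-1}k_ip^i$ with $|k_i|<p/2$. We identify $k$ with its digits in $\mathbb F_p^{2n}$, and define
$$Q(k)=\sum_{i=0}^{2n-2}k_ik_{i+1}\bmod p,\qquad\Omega=\{N/2+k:\ Q(k)=0\}. \tag{12}$$

**Theorem 3** *Let $0<\epsilon<\lambda<1/2$. There exist a prime $p$ and $\beta>0$ such that the following holds for all large even $N$. For the filter (9), (12) and for $C^2/\tau^2=N^{1/2+\lambda}$,*
$$N^{2\lambda/3-\epsilon}\le\frac{r_n(\Theta_V)}{\tau^2}\le N^{2\lambda/3+\epsilon}, \tag{13}$$
*whereas for $N\le P\le N^{\beta\log N}$*
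$$N^{\lambda-\epsilon}\le\frac{r_t(\Theta_V,P)}{\tau^2}\le N^{\lambda+\epsilon}. \tag{14}$$
*The lower bound in (14) also holds for the maximum risk of every gated estimator of size at most $N^{\beta\log N}$.*

The ratio of the two risks is at least $N^{\lambda/3-2\epsilon}$, an exponent that can be made arbitrarily close to $1/6$.

*Proof.* Fix $p$ large enough that $\Gamma=(3+\log p)^{2n}\le N^{\epsilon/8}$. The constants in $\lesssim$ and $\sim$ may depend on $p$ and $\lambda$. In particular $p^n\sim\sqrt N$.

*Step 1: incoherence.* Let $R$ be the convolution whose transfer function is $\cos(2\pi Q(k)/p)$ at $N/2+k$ for $|k|<p^{2n}/2$, and zero elsewhere. It is the identity on $E$. As in the Rudin–Shapiro construction [Rud59],
$$\sum_k\mathbf e\big(\pm Q(k)/p+k\xi\big)=\mathbf 1^T\Delta_0\,\mathsf F\,\Delta_1\,\mathsf F\cdots\mathsf F\,\Delta_{2n-1}\mathbf 1 .$$
Here $\Delta_i=\mathrm{diag}(\mathbf e(jp^i\xi))_{|j|<p/2}$ is unitary, and $\mathsf F=(\mathbf e(\pm jj'/p))_{j,j'}$ has norm $\sqrt p$. The sum has modulus at most $p^{n+1/2}$, so all entries of $R$ are bounded by $\eta=\sqrt{p/N}$.

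*Step 2: upper bounds.* We use two dictionaries that contain an orthonormal basis of $E^\perp$. For both, $s=T/\sigma$ is at most $C/\tau$ when $N$ is large. If $f\in\Theta_V$ and $\|Uf\|_{\mathcal D}\le T$, then (11) shows that $\|f-g\|\le s\tau$, where $g=\Pi f$ belongs to
$$K=\{g\in E:\|g\|_1\le C'\},\qquad C'=3c_0C.$$
The first dictionary is this basis alone. We have $\|g\|^2=\langle g,Rg\rangle\le\eta C'^2\lesssim\tau^2N^\lambda$, so (3) gives the upper bound in (14).

For the second dictionary we cover $K$ with Maurey's sampling method [Pis81]. Given $g\in K$, let $\zeta$ be equal to $C'\,\mathrm{sign}(g[t])\,\delta_t$ with probability $|g[t]|/C'$, and to 0 otherwise. The vector $R\zeta$ has mean $g$ and entries bounded by $C'\eta$. By Hoeffding's inequality, some average $\bar\zeta$ of $m$ values of $\zeta$ satisfies
$$\|R\bar\zeta-g\|_\infty\le C'\eta\sqrt{2\log(4N)/m}.$$
There are at most $(2N+1)^m$ possible averages. If $g$ and $g'$ share one of them, then
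$$\|g-g'\|^2\le\|g-g'\|_1\|g-g'\|_\infty\le\varrho^2:=4C'^2\eta\sqrt{2\log(4N)/m}.$$
Hence $K$ has a $\varrho$-net of at most $(2N+1)^m$ points. We add its non-zero points, normalized, to the basis of $E^\perp$, and take $m=\lceil N^{2\lambda/3}\rceil$. Then $s^2\lesssim m\log N$.

Let $g_0$ be a net point within $\varrho$ of $g$. If $g_0\neq0$, then $\|g_0\|-\varrho\le\langle g,g_0\rangle/\|g_0\|\le s\tau$. In all cases $\|g\|\le s\tau+2\varrho$. By (3), $r_n(\Theta_V)\lesssim\tau^2N^{2\lambda/3}\log N$.

*Step 3: signals of small variation.* To a function $F$ on $\mathbb F_p^{2n}$ with $F(-k)=\overline{F(k)}$ we associate the real signal
$$f_F[t]=N^{-1/2}(-1)^t\sum_kF(k)\,\mathbf e(kt/N).$$
This map is an $\ell^2$ isometry. Let $\|F\|_A$ be the $\ell^1$ norm of the coefficients of $F$ over the characters of $\mathbb F_p^{2n}$. It is submultiplicative, and equals 1 for the indicator of a subspace. We claim that
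$$\|f_F\|_V\le6\,\Gamma\sqrt N\,\|F\|_A. \tag{15}$$

For a character $\chi(k)=\mathbf e(\sum_il_ik_i/p)$, we have
$$\Psi(\xi)=\sum_k\chi(k)\,\mathbf e(k\xi)=\prod_{i=0}^{2n-1}D_p(p^i\xi+l_i/p),\qquad D_p(\xi)=\sum_{|j|<p/2}\mathbf e(j\xi).$$
The bound $|D_p(\xi)|\le\min(p,\,1/(2\,\mathrm{dist}(\xi,\mathbb Z)))$ implies that $p^{-1}\sum_{j=0}^{p-1}|D_p(\xi+j/p)|\le3+\log p$. All factors of $\Psi$ but the first have period $1/p$. Averaging over these translations, rescaling and iterating gives $\int_0^1|\Psi|\le\Gamma$.

The degree of $\Psi$ is less than $N/4$, so Bernstein's inequality yields
$$\frac1N\sum_t|\Psi(t/N)|\le\int_0^1|\Psi|+\frac1N\int_0^1|\Psi'|\le3\Gamma .$$
Summing over characters and using $\|\cdot\|_V\le2\|\cdot\|_1$ proves (15).

From now on we use the coordinates $a_i=k_{2i}$ and $b_i=k_{2i+1}+k_{2i-1}$, for $0\le i<n$, with $k_{-1}=0$. This change of variables is linear and invertible, and $Q=\sum_ia_ib_i$.

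*Step 4: minimax lower bound.* Let $j=\lfloor2\lambda n/3\rfloor$, so that $p^j\sim N^{\lambda/3}$. Consider the functions
$$F(a,b)=F_0(a_0,b_0,\dots,a_{j-1},b_{j-1})\ \mathbf 1\{b_j=\dots=b_{n-1}=0\},$$
where $F_0$ has Hermitian symmetry and is supported in $\{\sum_{i<j}a_ib_i=0\}$. The signals $f_F$ form a subspace of $E$, of dimension $\kappa\ge p^{2j-1}$.

The Cauchy–Schwarz and Parseval formulas give $\|F\|_A\le\|F_0\|$, while $\|f_F\|^2=p^{n-j}\|F_0\|^2$. By (15), $\Theta_V$ contains a ball of this subspace whose squared radius is
$$\varrho_0^2=\frac{C^2p^{n-j}}{36\,\Gamma^2N}\sim\frac{\tau^2N^{2\lambda/3}}{\Gamma^2}.$$
In a white noise of level $\tau$, the minimax risk over this ball is at least $c\min(\varrho_0^2,\kappa\tau^2)$, as an inscribed cube shows [DLM90]. This finishes the proof of (13).

*Step 5: signals that escape any dictionary.* Let $S$ be a uniformly random antisymmetric $n\times n$ matrix over $\mathbb F_p$. The form $Q$ vanishes on the subspace $V_S=\{b=Sa\}$. Indicators of subgroups are the extremals of the discrete uncertainty principle [DS89], which motivates this choice. With $\gamma=1/2-\lambda$ and an independent random sign, define
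$$x=\pm\mu\,f_{\mathbf 1_{V_S}},\qquad\mu=\frac{N^{-\gamma/2}}{6\Gamma}.$$
Then $x\in E$ and $U(\tau x)=\sigma x$. By (15), $\tau x\in\Theta_V$. Moreover
$$\|x\|^2=\mu^2p^n\gtrsim N^{\lambda-\epsilon/4}. \tag{16}$$
An independent copy $x'$ satisfies $|\langle x,x'\rangle|=\mu^2\,|\ker(S-S')|$, and $S-S'$ is uniform.

There are at most $\binom qjp^{jn+j(q-j)}$ sequences of $q$ vectors of $\mathbb F_p^n$ having rank $j$. The matrix $S$ vanishes on a given $j$-dimensional space with probability $p^{-jn+j(j+1)/2}$. Therefore
$$\mathsf E|\ker S|^q\le\sum_j\binom qjp^{jq}\le(2p^q)^q.$$
For even $q$ and any unit vector $h$, it follows that
$$\mathsf E\langle x,h\rangle^q\le\|\mathsf E\,x^{\otimes q}\|=\big(\mathsf E\langle x,x'\rangle^q\big)^{1/2}\le(2\mu^2p^q)^{q/2}.$$
Take the largest even $q$ with $2p^q\le N^{\gamma/8}$. Then $q\sim\log N$. For some $\beta>0$, the Jensen and Markov inequalities give
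$$\mathsf E\langle x,h\rangle^2\le\mu^2N^{\gamma/8},\qquad\mathsf P\{|\langle x,h\rangle|>\mu N^{\gamma/8}\}\le N^{-\gamma q/16}\le N^{-3\beta\log N}. \tag{17}$$

Let $D$ be gated with size $P\le2N^{\beta\log N}$, which includes the thresholding estimators in (14). Let $\mathcal D$ be the dictionary of Theorem 2. By (17) and a union bound, some value of $x$ satisfies
$$\|U(\tau x)\|_{\mathcal D}\le\sigma\mu N^{\gamma/8}\le\sigma_P .$$
Inequality (7) gives $r(D,\Theta_V)\ge c\,\tau^2\|x\|^2$, and (16) finishes the proof. ∎

The upper bound in (14) does not use the data in $\Omega$. Reaching the minimax rate requires these data, and no gated estimator of size $N^{\beta\log N}$ gains more than a factor $N^{2\epsilon}$ from them.

### 3.2. Arbitrary Polyhedral Penalties

A penalized estimator with a small regularization parameter need not be gated. The lower bound remains valid for any tuning, provided that the estimate is constrained to $\Theta_V$.

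**Theorem 4** *In the setting of Theorem 3, let $J$ be a proper convex function, equal to $+\infty$ outside $\Theta_V$, whose epigraph has size $P\le N^{\beta\log N}$. For $N$ large, uniformly in $J$, the estimator*
$$\tilde F=\arg\min_g\ \frac{\|Y-Ug\|^2}{2\sigma^2}+J(g)$$
*has a maximum risk $r\ge\tau^2N^{\lambda-\epsilon}$ over $\Theta_V$.*

The weight $w$ used in the proof is a degree-one pseudo-calibration [BHK+16]. This technique was applied to linear programs in [BR19].

*Proof.* Let $y=Y/\sigma$, $G=W/\sigma$, $J_0(\theta)=J(\sigma U^{-1}\theta)$ and
$$\Phi(y)=\max_\theta\ \langle y,\theta\rangle-\tfrac12\|\theta\|^2-J_0(\theta).$$
The maximizer is $\theta(y)=U\tilde F/\sigma=\nabla\Phi(y)$. It is 1-Lipschitz in $y$, and $\Pi\theta(y)=\Pi\tilde F/\tau$. Let $x$ be the random vector of Step 5, independent of $G$. Let $G'$ be an independent standard Gaussian vector of $E$, and $v=\mu N^{\gamma/5}\le1$. We compare the effects of $x$ and of $vG'$ on $\Phi$.

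For $0\le\alpha\le1$, the signal $\alpha\tau x\in\Theta_V$ produces the data $y=\alpha x+G$. Hence
$$\mathsf E\Phi(G+x)-\mathsf E\Phi(G)=\int_0^1\mathsf E\langle\theta(G+\alpha x),x\rangle\,d\alpha\ge\tfrac12\|x\|^2-\|x\|\sqrt r/\tau. \tag{18}$$
The vector $G+vG'$ has the law of $G+(\sqrt{1+v^2}-1)\Pi G$. Since $\tilde F\in\Theta_V$ for all data, (10) gives
$$\mathsf E\Phi(G+vG')-\mathsf E\Phi(G)\le c\,v^2\,\frac C\tau\sqrt{\log N}\lesssim\|x\|^2N^{-\gamma/10}\sqrt{\log N}. \tag{19}$$
It is enough to prove that, for each fixed $y_0$,
$$\mathsf E\Phi(y_0+x)\le\mathsf E\Phi(y_0+vG')+1. \tag{20}$$
Indeed (18), (19) and (20) imply that $r\ge\tau^2\|x\|^2/16$ for large $N$, and we conclude with (16).

Write $y_1=y_0+x$, $y_2=y_0+vG'$ and $\theta_i=\theta(y_i)$. The definition of $\Phi$ gives
$$B:=\Phi(y_2)-\Phi(y_1)-\langle\theta_1,y_2-y_1\rangle=\tfrac12\|\theta_1-\theta_2\|^2+M,$$
where
$$M=J_0(\theta_1)-J_0(\theta_2)-\langle y_2-\theta_2,\theta_1-\theta_2\rangle .$$
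Let $w=1+\langle x,G'\rangle/v$. As $x$ and $G'$ are centered and independent, multiplying by $w$ does not change the mean of a function of only one of them. Also $\mathsf E\{w\langle\theta_1,vG'\rangle\}=\mathsf E\langle\theta_1,x\rangle$. It follows that
$$\mathsf E\{wB\}=\mathsf E\Phi(y_2)-\mathsf E\Phi(y_1).$$
We bound the two parts of $\mathsf E\{wB\}$ from below.

Let $V_i=\mathsf E\|\theta_i-\mathsf E\theta_i\|^2$. By (17), the covariance of $x/v$ is at most the identity. Hence $\|\mathsf E\,\theta_1x^T/v\|_{HS}^2\le V_1$, and likewise $\|\mathsf E\,\theta_2G'^T\|_{HS}^2\le V_2$. Consequently
$$\mathsf E\{w\|\theta_1-\theta_2\|^2\}=\mathsf E\|\theta_1-\theta_2\|^2-2\big\langle\mathsf E\,\theta_1x^T/v,\ \mathsf E\,\theta_2G'^T\big\rangle_{HS}\ge V_1+V_2-2\sqrt{V_1V_2}\ge0.$$

The vector $y_2-\theta_2$ is a subgradient of $J_0$ at $\theta_2$. Thus $M$ is the value at $(\theta_1,J_0(\theta_1))$ of an affine function that is non-negative on the epigraph. The point depends only on $x$, and the function only on $G'$. By (4),
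$$M=\sum_{i=0}^Pa_i(x)\,b_i(G'),\qquad a_i,b_i\ge0.$$
Moreover $M\le B\le\frac12\|y_1-y_2\|^2$, so $\|M\|_{L^2}\le cN$ for each fixed $x$.

We apply Lemma 1 to $G'$ with $L=N^{3\gamma/40}$, for which $v/L=\mu N^{\gamma/8}$. If $\|x\|_{\mathcal D}\le v/L$, then
$$\mathsf E\{wM\mid x\}\ge-cN(P+1)\,e^{-L^2/4}.$$
By (17), the other values of $x$ have total probability at most $(P+1)N^{-3\beta\log N}$. For these values $\mathsf E\{wM\mid x\}\ge-cN\|x\|/v\ge-cN^2$. Hence $\mathsf E\{wM\}\ge-1$ for large $N$, which proves (20). ∎

### 3.3. Deconvolution with Singular Values

The estimator that reaches (13) uses a dictionary of exponential size. We now give filters for which gated estimators are beaten by a tractable one, even when their size is nearly exponential. This estimator unfolds the Fourier coefficients into matrices, as is done for tensor estimation [RM14].

Given an integer $d$, let $n$ be the largest prime with $(4n^2)^d\le N/8$. The set
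$$\mathcal A=\{2nj+(j^2\bmod n):0\le j<n\}\subset[0,2n^2)$$
is a Sidon set [ET41]: a sum of two of its elements determines them up to order. For $a\in\mathcal A^d$, we define
$$k(a)=\lceil N/4\rceil+\sum_{j=1}^{d}a_j(4n^2)^{j-1},\qquad\Omega=\{k(a),\,N-k(a):a\in\mathcal A^d\}. \tag{21}$$

**Theorem 5** *Let $\beta=1/1200$. Suppose that $N$ is large and that $4\le d\le\beta\log N/\log\log N$. Consider the filter (9), (21), with $C^2/\tau^2=N\,n^{0.995d}$. There is an estimator $D_*$, defined by a semidefinite program of size polynomial in $N$, such that*
$$r(D,\Theta_V)\ge c\,e^{d/7}\,r(D_*,\Theta_V) \tag{22}$$
*for every gated estimator $D$ of size at most $2\exp(N^{\beta/d})$.*

*Proof.* Let $q=n^{1/400}$. Bertrand's postulate gives $n\ge N^{1/(3d)}$, so $q\ge N^{\beta/d}\ge\log N$. Each $g\in E$ can be written
$$g=\sqrt2\,\mathrm{Re}\,z,\qquad z[t]=N^{-1/2}\sum_aX(a)\,\mathbf e(k(a)t/N),$$
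for a unique complex tensor $X$, and $\|g\|=\|X\|$.

For $S\subset\{1,\dots,d\}$, let $X_S$ be the matrix obtained by taking $(a_j)_{j\in S}$ as row index and the other digits as column index. We call $S$ balanced if $0.01d\le|S|\le0.99d$. At most $2e^{0.06d}$ sets are not balanced. Let $\nu(g)$ be the largest operator norm of $X_S$ over the balanced sets.

*Step 1: an uncertainty principle.* No carry occurs when two digits are added. By the Sidon property, $k(a)+k(b)=k(a')+k(b')$ modulo $N$ exactly when $\{a_j,b_j\}=\{a'_j,b'_j\}$ for all $j$. Hence
$$N\|z\|_4^4=\Big\langle X\otimes X,\ \bigotimes_{j=1}^d(I+\Sigma_j-\Delta_j)\,(X\otimes X)\Big\rangle,$$
where $\Sigma_j$ exchanges $a_j$ and $b_j$, and $\Delta_j$ is the projector on $\{a_j=b_j\}$.

We have $0\preceq I+\Sigma_j-\Delta_j\preceq I+\Sigma_j$. Expanding $\bigotimes_j(I+\Sigma_j)$, as in the product test of [HM13], gives
$$N\|z\|_4^4\le\sum_S\mathrm{tr}\,(X_SX_S^*)^2\le\|g\|^2\big(2e^{0.06d}\|g\|^2+2^d\nu(g)^2\big).$$
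Hölder's inequality gives $\|g\|^6\le\|g\|_1^2\|g\|_4^4\le4\|g\|_1^2\|z\|_4^4$. Treating separately the case $\|g\|^2\le2^d\nu(g)^2$, we obtain
$$\|g\|^2\le2^d\nu(g)^2+12\,e^{0.06d}\,\|g\|_1^2/N. \tag{23}$$

*Step 2: the estimator.* Let $\ell^2=2^dn^{0.99d}$ and
$$\|y\|_*=\max\big(\nu(\Pi y)/\ell,\ \|y-\Pi y\|/\sqrt N\big).$$
We define $D_*Y$ as a minimizer of $\|Y-Ug\|_*$ over $g\in\Theta_V$. Since $2^d\le N$, this is a semidefinite program of polynomial size.

The squared operator norm of a standard Gaussian matrix has mean at most $c$ times its largest dimension. Summing over balanced sets shows that $s=\|W\|_*/\sigma$ satisfies $\mathsf Es^2\le c$.

The signal $f'=(D_*Y-f)/2$ belongs to $\Theta_V$, and $\|Uf'\|_*\le s\sigma$. Thus (11) applies to $f'$, and $\nu(\Pi f')\le s\tau\ell$. With (23) we get
$$r(D_*,\Theta_V)\le c\big(4^dn^{0.99d}\tau^2+e^{0.06d}C^2/N\big)\le c\,e^{0.06d}\,C^2/N. \tag{24}$$

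*Step 3: gated estimators.* Let $g$ be the unit vector associated with $X(a)=n^{-d/2}\prod_j\zeta_j(a_j)$, where all the $\zeta_j(\cdot)$ are independent and uniform on the unit circle. By the central limit theorem,
$$\mathsf E\,\Big|n^{-1/2}\sum_{\alpha\in\mathcal A}\zeta_1(\alpha)\Big|\longrightarrow\frac{\sqrt\pi}2<0.9 .$$
Independence then gives $\mathsf E|z[t]|\le0.9^dN^{-1/2}$, and hence $\mathsf E\|g\|_V\le3\cdot0.9^d\sqrt N$. The signal
$$f=\frac{C\,g}{6\cdot0.9^d\sqrt N}$$
therefore belongs to $\Theta_V$ with probability at least $1/2$. Its energy is $\|f\|^2\ge e^{0.21d}C^2/(36N)$.

Let $h$ be a unit vector. Applying the Khintchine and Minkowski inequalities to each of the $d$ factors gives $\|\langle g,h\rangle\|_{L^q}\le(q/n)^{d/2}$. With the values of $C$ and $q$, this becomes
$$\|\langle Uf,h\rangle\|_{L^q}\le\frac\sigma6\,(0.81\,q)^{-d/2}\le\frac{\sigma}{6q}.$$
Hence $|\langle Uf,h\rangle|>\sigma/q$ with probability at most $6^{-q}$.

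Let $D$ be gated with size $P\le2e^q$. The dictionary of Theorem 2 has at most $3e^q$ vectors, and $\sigma/q\le\sigma_P$. A union bound provides a value $f\in\Theta_V$ with $\|Uf\|_{\mathcal D}\le\sigma_P$. By (7), $r(D,\Theta_V)\ge c\,e^{0.21d}C^2/N$. Comparing with (24) proves (22). ∎

Take $d=\lceil7A\log\log N\rceil$ for a fixed $A>0$. Every gated estimator of size at most $\exp(N^{\beta/(8A\log\log N)})$ then loses a factor $c(\log N)^A$. The error of $D_*$ is bounded deterministically on the gate $\{\|w\|_*\le c\sigma\}$, which has a semidefinite description of polynomial size. Theorems 1 and 2 therefore do not extend from linear to semidefinite descriptions.

## 4. CONCLUSION

Once the basis is replaced by a dictionary and the synthesis by a convex reconstruction, thresholding matches every gated estimator of comparable size up to logarithms, with no condition on the noise covariance. This does not make it nearly minimax. For bounded variation signals, some filters force a polynomial loss on all dictionaries and gates of polynomial size, and on all polyhedral penalties of that size that enforce the variation bound. For other filters, singular values give a tractable improvement.

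These filters are arithmetic constructions rather than models of optical blur, and the separations are asymptotic. We have not proved a lower bound for all polynomial time algorithms. Whether one of them can improve the exponent in (14) remains open.
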